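\documentclass[a4paper]{amsart}
\usepackage{amsthm,amsfonts,amssymb,amsmath}
\usepackage{geometry}

\newcommand{\BA}{\mathbb{A}}
\newcommand{\BC}{\mathbb{C}}
\newcommand{\BF}{\mathbb{F}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\BZ}{\mathbb{Z}}
\newcommand{\Ql}{\overline{\mathbb{Q}}_\ell}
\newcommand{\Cl}{\mathrm{Cl}}
\newcommand{\Pic}{\mathrm{Pic}}
\newcommand{\Fr}{\mathrm{Fr}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\fr}{\mathfrak{r}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
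\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{ques}[theorem]{Question}

\title[Small generators of class groups]{Small generators of class groups of quadratic function fields in large characteristic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Belabas, Diaz y Diaz and Friedman suggested that, on average, the class group of a field of discriminant $D$ is generated by its prime ideals of norm $O((\log|D|)^{1+\epsilon})$. The Riemann hypothesis gives the exponent $2$. We prove the predicted bound for quadratic extensions of $\BF_q(t)$, where $q$ is fixed and the characteristic is large in terms of $\epsilon$. Under a similar hypothesis, and for almost all such fields, we determine to within a factor $1\pm\epsilon$ the mixing time of the random walk generated by the primes of norm about $(\log|D|)^A$, for $1<A\leq 2$. The main input is a bound for the coefficients of class group $L$-functions averaged over the family.
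\end{abstract}
\maketitle

\section{Introduction}
\subsection{Generators of the class group}
Let $\Cl(D)$ be the class group of the quadratic number field of discriminant $D$. Write $T(D)$ for the least $T\geq1$ such that the prime ideals of norm at most $T$ generate $\Cl(D)$. A generating set of $n$ primes presents $\Cl(D)$ as the cokernel of a matrix with $n$ rows. Treating this matrix as random leads to the Cohen-Lenstra heuristic \cite{CL,FW}.

Xu and Zhu \cite{XZ} showed that the law of the cokernel of a Haar random $\ell$-adic matrix with $n$ rows has a secondary term of order $\ell^{-n}$. To turn this into a prediction for the error term in the Cohen-Lenstra heuristic, they need the size of $n$, and hence of $T(D)$. Under the generalized Riemann hypothesis, Bach \cite{Bach} proved
\[
T(D)\ll(\log|D|)^2;
\]
see also \cite{GM,Kim}. The prediction in \cite{XZ} rests on a much stronger estimate, which was suggested by Belabas, Diaz y Diaz and Friedman \cite{BDF}.

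\begin{ques}\label{Q}
Is the average of $T(D)$ over $|D|<X$ of size $O((\log X)^{1+\epsilon})$?
\end{ques}

In this paper, we give a positive answer to the analogous question over $\BF_q(t)$ when the characteristic is large in terms of $\epsilon$.

\subsection{Quadratic function fields}
Let $q$ be a power of an odd prime $p$, and let $F=\BF_q(t)$. For $g\geq1$, let $\cH_g$ be the set of quadratic extensions $K/F$ of genus $g$. Their discriminant divisors have degree $2g+2$, so $|\cH_g|\asymp q^{2g+2}$ and $g$ plays the role of $\log|D|$. We write $\Pic(K)$ for the divisor class group and $h_K=|\Pic^0(K)|$. A place of degree $d$ has norm $q^d$.

Let $T(K)$ be the least $T$ such that the places of $K$ of norm at most $T$ generate $\Pic(K)$. Weil's theorem gives the analogue of Bach's bound (cf.\ \cite{MST}):
\begin{equation}\label{eq:weil}
T(K)\ll_q g^2 .
\end{equation}
We know of no published improvement of this exponent, even for almost all $K\in\cH_g$. Put
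\[
\delta_q=C_0\left(\frac1{\log q}+\frac1p\right),
\]
where $C_0$ is an absolute constant that will be fixed in Section \ref{sec:gen}. Our main result is the following.

\begin{theorem}\label{thm:main}
Fix an odd prime power $q$. As $g\to\infty$, we have $T(K)\leq g^{1+\delta_q}$ for all $K\in\cH_g$ outside a proportion $O_q(e^{-\sqrt g})$. Moreover,
\[
\frac1{|\cH_g|}\sum_{K\in\cH_g}T(K)\ll_q g^{1+\delta_q}.
\]
\end{theorem}

For a nonconstant monic squarefree $D\in\BF_q[t]$, put $|D|=q^{\deg D}$, and define $\Cl(D)$ and $T(D)$ using the ring $\BF_q[t,\sqrt D]$. The group $\Cl(D)$ is the quotient of $\Pic(F(\sqrt D))$ by the infinite places, so $T(D)\leq T(F(\sqrt D))$. Summing over the genus gives the next statement, which covers both imaginary and real fields.

\begin{corollary}\label{cor:BDF}
For every $\epsilon>0$ there is $p_0(\epsilon)$ such that, for every finite field $\BF_q$ of characteristic at least $p_0(\epsilon)$,
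\[
\frac{1}{\#\{D:|D|<X\}}\sum_{|D|<X}T(D)\ll_q(\log X)^{1+\epsilon}.
\]
\end{corollary}

\begin{remark}
\begin{enumerate}
\item Theorem \ref{thm:main} improves on \eqref{eq:weil} only when $\delta_q<1$. We do not obtain every $\epsilon>0$ for a single $q$, and we prove nothing about number fields.
\item Homological stability \cite{EVW,LL} gives information on the $\ell$-part of the class group when $q$ is large in terms of $\ell$. Theorem \ref{thm:main} concerns all primes $\ell$ at once, with $q$ fixed, and these can be as large as about $q^g$.
\end{enumerate}
\end{remark}

The small primes also generate the class group nearly as fast as a counting argument allows. Let $S_d$ be the set of places of $F$ of degree $d$, and let $S_d(K)$ be the set of places of $K$ of degree $d$ lying over $S_d$. Let $\Delta_{K,d}(j)\in[0,1]$ be the total variation distance between the uniform distribution on $\Pic^{jd}(K)$ and the law of a sum of $j$ independent uniform elements of $S_d(K)$.

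\begin{theorem}\label{thm:mix}
Fix $q$, $1<A\leq2$ and $0<\epsilon\leq1$ with $\epsilon(A-1)\geq\delta_q$. Let $g\to\infty$, let $d=A\log_qg+O(1)$ be an integer, and put
\[
j_0=\frac{g}{(A-1)\log_qg}.
\]
Then, uniformly for $K\in\cH_g$ outside a proportion $O(e^{-\sqrt g})$,
\[
\Delta_{K,d}(j)=\begin{cases}1-o(1),&\text{if } j\leq(1-\epsilon)j_0,\\ o(1),&\text{if } j\geq(1+\epsilon)j_0.\end{cases}
\]
\end{theorem}

The time $j_0$ is the one found by Dou and Hildebrand \cite{DH} for the same number of independent random generators. Jao, Miller and Venkatesan \cite{JMV} deduced rapid mixing for class groups of number fields from the generalized Riemann hypothesis, in the range $A>2$.

\subsection{Averages of class group characters}
Let $G_K$ be the quotient of $\Pic(K)$ by the pullback of $\Pic(F)$. It contains $\Pic^0(K)$ with index $2$. For a character $\chi$ of $G_K$ and an effective divisor $\fn$ of $F$, put
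\[
\lambda_\chi(\fn)=\sum_{\fa\geq0,\ \mathrm{N}_{K/F}\fa=\fn}\chi(\fa).
\]
We call $\chi$ a \emph{genus character} if $\chi^2=1$. Define
\[
\cE(\fn)=\sum_{K\in\cH_g}\frac1{h_K}\sum_{\chi^2=1}\lambda_\chi(\fn),\qquad
\cC(\fn)=\sum_{K\in\cH_g}\frac1{h_K}\sum_{\chi^2\neq1}\lambda_\chi(\fn).
\]
Both theorems above come from the following estimate.

\begin{theorem}\label{thm:trace}
There is an absolute constant $C_1$ such that, for every odd prime power $q$, every $g\geq1$ and every reduced effective divisor $\fn$ of degree $m>0$,
\[
|\cC(\fn)|\leq C_1^{\,m+g}\,q^{\gamma+3m/p+2},\qquad
\gamma=\begin{cases}g,&\text{if } m\leq4g,\\ 2g-m/4,&\text{if } 4g\leq m\leq6g,\\ g/2,&\text{if } m\geq6g.\end{cases}
\]
\end{theorem}

The sum $\cC(\fn)$ has about $q^{3g}$ terms of weight about $q^{-g}$, so $\gamma=g/2$ corresponds to square-root cancellation. The theorem applies to each individual $\fn$, and $m$ may be any fixed multiple of $g$ once $p$ is large. Both features matter, since the divisors composed of small primes form a very sparse set.

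The proof has three steps. First, $\cE(\fn)+\cC(\fn)$ counts solutions of the norm equation $x^2-Dy^2=n$, as in the work of Fouvry and Iwaniec \cite{FI}. The solutions form a variety $Z_n$, which may be very singular at infinity. Second, we show that these singularities are locally constant in $n$ outside a set of small dimension. Hence the cohomology of $Z_n$ in high degrees forms a local system on the whole space of squarefree $n$. Third, Rankin-Selberg theory bounds the mean square of $\cC(\fn)$ over large extensions of $\BF_q$, and the local system transfers this bound to every $\fn$ over $\BF_q$.

The use of mean squares over extension fields to bound weights is Hooley's method of moments \cite{Hoo82}. The use of vanishing cycles follows Katz's appendix to \cite{Hoo91} and Sawin's work on short intervals \cite{Saw}, where a loss like our $q^{3m/p}$ also occurs.

Section \ref{sec:tools} contains the general tools, and Section \ref{sec:norm} studies $Z_n$. We prove Theorem \ref{thm:trace} in Section \ref{sec:avg}, and Theorems \ref{thm:main} and \ref{thm:mix} in Section \ref{sec:gen}. In Sections \ref{sec:norm} and \ref{sec:avg}, the letter $C$ denotes an absolute constant that may increase from line to line, and implied constants are absolute unless indicated.

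\section{Trace functions and vanishing cycles}\label{sec:tools}
Fix a prime $\ell\neq p$ and an isomorphism $\Ql\simeq\BC$.

\subsection{Mean squares of trace functions}
Let $U$ be a smooth geometrically connected variety over $\BF_q$. We consider functions on the disjoint union of the sets $U(\BF_Q)$, where $Q=q^r$ and $r\geq1$. In particular, $Q$ itself is such a function. Write $\|\phi\|_{2,Q}$ for the root mean square of $\phi$ on $U(\BF_Q)$.

Let $\cR_0$ be the $\BC$-span of the trace functions of lisse $\Ql$-sheaves on $U$ that are pure of weight $0$. It is an algebra of bounded functions. Let $\cR$ be the algebra of finite sums
\[
\phi=\sum_{w\in\BZ}Q^{w/2}\phi_w\quad(\phi_w\in\cR_0),\qquad\text{and put}\quad\|\phi\|=\sum_w\sup|\phi_w|.
\]

\begin{lemma}\label{lem:rigid}
The components $\phi_w$ are determined by $\phi$, so $\|\cdot\|$ is a submultiplicative norm on $\cR$. If $\phi\in\cR$ satisfies $\|\phi\|_{2,Q}=O(Q^{b})$ as $Q\to\infty$, with any implied constant, then
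\[
|\phi(n)|\leq\|\phi\|\,Q^{b}\quad\text{for every $Q$ and every }n\in U(\BF_Q).
\]
\end{lemma}

\begin{proof}
Let $w$ be the largest index with $\phi_w\neq0$. Write $\phi_w=\sum_ic_i\,\tr\,\cG_i$, where the $\cG_i$ are pairwise nonisomorphic irreducible lisse sheaves of weight $0$. They are geometrically semisimple. Let $H_{ij}$ be the space of geometric homomorphisms $\cG_j\to\cG_i$. The Lefschetz trace formula and \cite[3.3.1]{Del} give
\[
\|\phi_w\|_{2,Q}^2=\sum_{i,j}c_i\overline{c_j}\,\tr(\Fr_q^r\mid H_{ij})+O(Q^{-1/2}).
\]
The eigenvalues of $\Fr_q$ on $H_{ij}$ have absolute value $1$, and the eigenvalue $1$ occurs if and only if $i=j$. Hence the Ces\`aro mean over $r$ of the right side is at least $\sum|c_i|^2>0$. The lower components are bounded, so
\[
\limsup_{Q\to\infty}Q^{-w/2}\|\phi\|_{2,Q}>0 .
\]
This proves uniqueness. It also shows that the hypothesis forces $w\leq2b$, which gives the bound.
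\end{proof}

The irreducible constituents of a lisse mixed sheaf are pure \cite[3.4.1]{Del}. So if its weights are integers, then its trace function lies in $\cR$ and has norm at most its rank.

\subsection{Cohomology in high degrees}
For a locally closed subset $\cZ$ of a scheme and $\Lambda=\BZ/\ell^a\BZ$, we write $\Lambda_\cZ$ for the constant sheaf on $\cZ$ extended by zero. The next lemma is the standard vanishing cycle argument of \cite{Hoo91,Saw}.

\begin{lemma}\label{lem:lisse}
Let $U$ be a variety over $\overline\BF_q$ and $\BP$ a projective space. Let $\cZ\subset\BP\times U$ be locally closed and $\Sigma\subset\BP\times U$ closed, with fibres over $U$ of dimension at most $e$ and $s$ respectively. Suppose that, for every $a$, the sheaf $\Lambda_\cZ$ is universally locally acyclic over $U$ outside $\Sigma$. Let $\pi:\cZ\to U$ be the projection. Then $R^i\pi_!\Ql$ is lisse for $i>e+s+1$.
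\end{lemma}

\begin{proof}
We may assume that $e$ and $s$ are integers. Pull back to a strictly henselian trait over $U$, with closed point $0$ and geometric generic point $\overline\eta$. Since $\BP$ is proper, there is an exact sequence
\[
H^{i-1}(\BP,R\Phi)\to H^i_c(\cZ_0,\Lambda)\to H^i_c(\cZ_{\overline\eta},\Lambda)\to H^i(\BP,R\Phi),
\]
where $R\Phi$ is the complex of vanishing cycles of $\Lambda_\cZ$. On each fibre, $\Lambda_\cZ[e]$ lies in ${}^pD^{\leq0}$. Nearby cycles preserve this condition \cite[4.4.2]{BBD}, so $R\Phi[e]\in{}^pD^{\leq0}$. Since $R\Phi$ is supported on $\Sigma_0$, we get $H^i(\BP,R\Phi)=0$ for $i>e+s$ by \cite[4.2.4]{BBD}.

Thus, for $i>e+s+1$, all specialization maps of the constructible sheaf $R^i\pi_!\Lambda$ are bijective, and it is locally constant. This holds for every $a$, which proves the lemma.
\end{proof}

We also use a special case of Katz's bound \cite[Theorem 12]{Katz}. If $Y\subset\BA^a$ is defined over a finite field by $b$ equations of degree at most $k$, then
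\begin{equation}\label{eq:katz}
\sum_i\dim H^i_c(Y_{\overline\BF_q},\Ql)\leq3(k+2)^{a+b}.
\end{equation}

\section{The norm equation in families}\label{sec:norm}
Let $V_a$ be the space of binary forms of degree $a$. After choosing a coordinate $t$ on $\BP^1$, we regard its elements as polynomials of degree at most $a$. Roots and common divisors of forms are taken on $\BP^1$.

Fix integers $M\geq N\geq2$ and put $s=6M/p$. From now on, $U\subset V_{2M}$ is the open set of squarefree forms. For $n\in U$, define
\[
Z_n=\{x\in V_M:\ x^2-n\text{ has exactly $2N$ roots of odd multiplicity}\}.
\]
Equivalently, $x^2-n=Dy^2$ with $D\in V_{2N}$ squarefree and $y\in V_{M-N}$. For nonzero forms, having at most $2N$ roots of odd multiplicity is a closed condition, so $Z_n$ is locally closed.

Let $\BP=\BP(V_M\oplus\BA^1)$, with coordinates $[x:c]$. We identify $V_M$ with the chart $c=1$, and let $\cZ\subset\BP\times U$ be the family of the $Z_n$. Put
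\[
f=x^2-c^2n,\qquad W=2nx'-n'x .
\]
The form $f$ is nonzero, because $n$ is not a square. The identity $d(x^2/n)=xW\,dt/n^2$ shows that $W$ is a form of degree $3M-2$ whose divisor does not depend on the coordinate. If $x\neq0$, then $W\neq0$, because $W$ does not vanish at a root of $n$ that is not a root of $x$. Define the closed set
\[
\Sigma=\{([x:c],n)\in\BP\times U:\ \deg\gcd(f,W)\geq M+2\}.
\]

\subsection{Dimension bounds}
\begin{lemma}\label{lem:dim}
Let $k$ be an algebraically closed field of characteristic $p$. Fix $n\in U(k)$, $c\in k$ and $j\geq0$. Then the set of nonzero $x\in V_M$ with $\deg\gcd(f,W)\geq j$ has dimension at most $\max(M+1-j,0)+s$. In particular,
\[
\dim\Sigma_n\leq s,\qquad\dim Z_n\leq N+1+s .
\]
\end{lemma}

\begin{proof}
Let $x$ be the generic point of a component of this set. Choose the coordinate over $k$ so that $\infty$ is not a root of $f$. Let $\sigma$ run over the common roots of $f$ and $W$, and put $e_\sigma=\mathrm{ord}_\sigma W$. Then $j\leq\sum e_\sigma\leq3M$.

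Let $L$ be the field generated over $k$ by the coefficients of $x$, the roots $\sigma$, and the elements $\sqrt{n(\sigma)}$. The dimension of the component is at most $\dim_L\mathrm{Der}_k(L,L)$. Let a derivation $\partial$ act on $L[t]$ and on $L[[t-\sigma]]$ with $\partial t=0$, so that $\partial n=0$. It is determined by $\partial x$ and the $\partial\sigma$. At each $\sigma$, we impose at most $2e/p$ linear conditions on $\partial$, where $e=e_\sigma$.

Suppose first that $n(\sigma)\neq0$. Write $\xi=x/\sqrt n=\sum_ia_i(t-\sigma)^i$. Then $a_0=\pm c$. The series $\xi'=W/(2n^{3/2})$ has order exactly $e$, so $a_i=0$ whenever $1\leq i\leq e$ and $p\nmid i$. Impose $\partial a_i=0$ for the multiples $i$ of $p$ in $[1,e]$. Then
\begin{equation}\label{eq:der}
\frac{\partial x}{\sqrt n}=\sum_i(\partial a_i)(t-\sigma)^i-(\partial\sigma)\xi'\equiv-(\partial\sigma)\xi'\pmod{(t-\sigma)^{e+1}}.
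\end{equation}
Hence $(t-\sigma)^e$ divides $\partial x$, and $\partial x=0$ implies $\partial\sigma=0$.

Suppose next that $n(\sigma)=0$. Then $\sigma\in k$, so $\partial\sigma=0$. Write $n=(t-\sigma)v^2$ with $v\in k[[t-\sigma]]^\times$, and $x/v=\sum_ia_i(t-\sigma)^i$. Then
\[
W=v^3\sum_i(2i-1)a_i(t-\sigma)^i .
\]
So $a_i=0$ for $i<e$ unless $p\mid2i-1$. Impose $\partial a_i=0$ for these exceptional $i$. Again $(t-\sigma)^e$ divides $\partial x$.

We have imposed at most $6M/p=s$ conditions. On the subspace that they define, the map $\partial\mapsto\partial x$ is injective. Its values are polynomials of degree at most $M$ divisible by $\prod(t-\sigma)^{e_\sigma}$. This proves the first claim.

For $\Sigma_n$, take $j=M+2$ and $c\in\{0,1\}$. For $x\in Z_n$, we have $f=Dy^2$ and $W=xf'-2fx'$. So $y$ divides $\gcd(f,W)$, and we may take $j=M-N$.
\end{proof}

\subsection{Local triviality}
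The next lemma is the key geometric step, and it includes the points with $c=0$. The idea is that a change of $n$ can be undone by reparametrizing the finite scheme $f=0$.

\begin{lemma}\label{lem:ula}
Over $\overline\BF_q$, the sheaf $\Lambda_\cZ$ is universally locally acyclic over $U$ outside $\Sigma$.
\end{lemma}

\begin{proof}
This property is local on the source for the smooth topology. So we may replace $\BP$ by its punctured affine cone, and work near a closed point $(x_0,c_0,n_0)$ outside $\Sigma$. Write $f_0$ and $W_0$ for the corresponding forms. Choose the coordinate so that $f_0$ does not vanish at $\infty$, and let $P_0$ be the monic multiple of $f_0$.

Let $\cX$ be the space of tuples $(n,x,c,P)$, where $n\in U$, $x\in V_M$, $c\in\BA^1$, and $P$ is monic of degree $2M$. Let $\cX_0\subset\cX$ be defined by $P\mid x^2-c^2n$. Near our point, forgetting $P$ identifies $\cX_0$ with the space of triples $(n,x,c)$.

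Let $\cX'$ be the space of tuples $(n,\tilde x,c,\tilde P)$ defined in the same way, except that $\tilde x$ is any polynomial of degree less than $2M$. Let $\cX'_0\subset\cX'$ be defined by $\tilde P\mid\tilde x^2-c^2n_0$. This condition does not involve $n$, so $\cX_0'=U\times Y$ for some scheme $Y$.

Write $R_P$ for the algebra of polynomials modulo $P$. Let $\cY$ be the scheme of tuples $(n,x,c,P,\varphi,u)$, where $(n,x,c,P)\in\cX$, the element $\varphi$ generates the algebra $R_P$, the element $u$ is a unit of $R_P$, and
\[
u^2n=n_0(\varphi)\quad\text{in }R_P .
\]
It has the base point $y_0=(n_0,x_0,c_0,P_0,t,1)$. Let $\alpha:\cY\to\cX$ be the projection. Define $\beta:\cY\to\cX'$ by keeping $n$ and $c$, taking $\tilde P$ to be the characteristic polynomial of $\varphi$, and defining $\tilde x$ by $\tilde x(\varphi)=ux$. We claim that $\alpha$ and $\beta$ are smooth at $y_0$.

We denote tangent vectors by dots. The linearization of the defining equation in $(\varphi,u)$ is
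\[
(\dot\varphi,\dot u)\mapsto2n_0\dot u-n_0'\dot\varphi .
\]
It maps onto $R_{P_0}$, because $n_0$ is squarefree. Hence $\alpha$ is smooth at $y_0$, and so is $\cY$. In particular, $\dot n$ and $\dot c$ can be prescribed freely.

Linearizing $\tilde P(\varphi)=0$ and $\tilde x(\varphi)=ux$ gives
\[
\dot{\tilde P}\equiv\dot P-P_0'\dot\varphi,\qquad
\dot{\tilde x}\equiv\dot x+x_0\dot u-x_0'\dot\varphi\pmod{P_0}.
\]
Take $\dot n=\dot c=0$ and $(\dot\varphi,\dot u)=(2n_0b,n_0'b)$ with $b\in R_{P_0}$. Then $\dot{\tilde x}\equiv\dot x-bW_0$. This takes every value in $R_{P_0}$, since $\dot x$ is any polynomial of degree at most $M$ and $\deg\gcd(P_0,W_0)\leq M+1$. The free choice of $\dot P$ then gives every $\dot{\tilde P}$. So $d\beta$ is surjective, and the claim follows.

The substitution $t\mapsto\varphi$ is an isomorphism $R_{\tilde P}\to R_P$. It sends $\tilde x^2-c^2n_0$ to $u^2(x^2-c^2n)$. Therefore $\alpha^{-1}(\cX_0)=\beta^{-1}(\cX_0')$, and $P$ and $\tilde P$ have the same root multiplicities. On a neighbourhood $\cY_0$ of $y_0$ in this common preimage, we obtain smooth maps over $U$:
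\[
\cX_0\xleftarrow{\ \alpha\ }\cY_0\xrightarrow{\ \beta\ }U\times Y,\qquad\alpha^*\Lambda_\cZ=\beta^*\Lambda_{U\times Y'} .
\]
Here $Y'\subset Y$ is the set where $c\neq0$ and $\tilde P$ has exactly $2N$ roots of odd multiplicity. Every constructible sheaf is universally locally acyclic over a field \cite[2.16]{SGA}. So $\Lambda_{U\times Y'}$ is universally locally acyclic over $U$, and the lemma follows.
\end{proof}

\subsection{Point counts}
For each $Q$, let $\nu$ denote a nonsquare in $\BF_Q$.

\begin{proposition}\label{prop:count}
There is $\phi_1\in\cR$ with $\|\phi_1\|\leq C^M$ such that, for every $Q$ and every $n\in U(\BF_Q)$,
\[
\#Z_n(\BF_Q)+\#Z_{\nu n}(\BF_Q)=\phi_1(n)+O\big(C^MQ^{N/2+1+s}\big).
\]
The left side is also at most $C^MQ^{N+1+s}$.
\end{proposition}

\begin{proof}
We first show that the compactly supported Betti numbers of $Z_n$ sum to at most $C^M$. Stratify $Z_n$ by the degree in $t$ of $x^2-n$. On each of the at most $2M+1$ strata, we can write uniquely
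\[
x^2-n=aDy^2,\qquad aa^*=1,\qquad b_1D+b_2D'=1 .
\]
Here $a$ and $a^*$ are scalars, $D$ and $y$ are monic of fixed degrees, and $\deg b_i<\deg D$. Multiplication of monic polynomials is a finite morphism. So the variety defined by these equations maps to the stratum by a finite morphism that is bijective on geometric points, and the two have the same cohomology. There are $O(M)$ variables and $O(M)$ equations of degree at most $4$, so \eqref{eq:katz} gives the claim.

The variety $Z_{\nu n}$ is the twist of $Z_n$ by the involution $x\mapsto-x$. Let $\cG^i$ be the invariant part of $R^i\pi_!\Ql$ under this involution. The trace formula gives
\[
\#Z_n(\BF_Q)+\#Z_{\nu n}(\BF_Q)=2\sum_i(-1)^i\tr(\Fr_Q\mid\cG^i_n).
\]
By \cite[3.3.1]{Del}, the sheaf $\cG^i$ is mixed of integer weights at most $i$. By Lemmas \ref{lem:lisse}, \ref{lem:dim} and \ref{lem:ula}, it is lisse for $i>N+2+2s$. Let $\phi_1$ be the contribution of these $i$. The remaining terms give the stated error. The last assertion follows from the bound on $\dim Z_n$.
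\end{proof}

\section{Averages of class group characters}\label{sec:avg}
Put $N=g+1$. In this section, the constant field is any extension $\BF_Q$ of $\BF_q$, and $\cH_g$, $\cE$ and $\cC$ are formed over $\BF_Q$. For $n\in U(\BF_Q)$, we write $\fn$ for its divisor, which has degree $2M$. By Weil's theorem,
\begin{equation}\label{eq:h}
6^{-g}Q^g\leq h_K\leq3^gQ^g .
\end{equation}

For a character $\chi$ of $G_K$, let $\rho_\chi$ be the two-dimensional Galois representation induced from $\chi$. Its $L$-function is $\sum_\fa\lambda_\chi(\fa)u^{\deg\fa}$, and its conductor is the discriminant of $K$. The conjugate of $\chi$ is $\chi^{-1}$, so $\rho_\chi$ is irreducible exactly when $\chi^2\neq1$.

\subsection{All characters}
\begin{lemma}\label{lem:orth}
We have $\cE(\fn)+\cC(\fn)=2\big(\#Z_n(\BF_Q)+\#Z_{\nu n}(\BF_Q)\big)$. If $0<M<N$, then the left side is zero.
\end{lemma}

\begin{proof}
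Let $K$ be defined by the squarefree form $D\in V_{2N}$. By orthogonality, $(2h_K)^{-1}\sum_\chi\lambda_\chi(\fn)$ counts the effective divisors of norm $\fn$ in the class of the pullback of $\mathcal O(M)$. The sections of this line bundle are the $x+y\sqrt D$ with $x\in V_M$ and $y\in V_{M-N}$. So the count equals
\[
\frac{\#\{(x,y):x^2-Dy^2\in\BF_Q^\times n\}}{Q-1}=\frac12\#\{(x,y):x^2-Dy^2\in\{n,\nu n\}\}.
\]
Every solution has $y\neq0$, and $y$ is determined by $x$ up to sign. Now sum over $K$.
\end{proof}

\subsection{Genus characters}
\begin{proposition}\label{prop:genus}
Let $M\geq1$. Then $|\cE(\fn)|\leq C^{M+N}Q^{N+1}$. Moreover, there is $\phi_2\in\cR$ with $\|\phi_2\|\leq C^{M+N}$ such that, for every $Q$ and every $n\in U(\BF_Q)$,
\[
\cE(\fn)=\phi_2(n)+O\big(C^{M+N}Q^{N/2+1}\big).
\]
\end{proposition}

\begin{proof}
Let $\eta_K$ be the quadratic character of $K$. By genus theory, the decomposition $\rho_\chi=\eta_1\oplus\eta_2$ identifies the genus characters with the unordered pairs of characters of order at most $2$ that have disjoint conductors and product $\eta_K$. Hence
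\[
\cE(\fn)=\frac12\sum_{(\eta_1,\eta_2)}\frac1{h_K}\sum_{\fn_1+\fn_2=\fn}\eta_1(\fn_1)\eta_2(\fn_2).
\]
The outer sum is over ordered pairs with disjoint conductors of total degree $2N$. There are at most $C^NQ^{2N}$ such pairs, so \eqref{eq:h} gives the first claim.

We have $h_K=Q^gL(Q^{-1},\eta_K)$ and $1/L(u,\eta_K)=\sum_\fr\mu(\fr)\eta_K(\fr)u^{\deg\fr}$. By Weil's theorem, the coefficient of $u^i$ in this series has absolute value at most $\binom{2g+i-1}{i}Q^{i/2}$. So the terms with $i>N$ contribute $O(C^NQ^{-N/2})$ at $u=Q^{-1}$. Up to the permitted error, $\cE(\fn)$ therefore equals
\begin{equation}\label{eq:E}
\frac{Q^{-g}}2\sum_{\deg\fr\leq N}\frac{\mu(\fr)}{Q^{\deg\fr}}\sum_{\fn_1+\fn_2=\fn}B(\fr+\fn_1,\fr+\fn_2),\qquad
B(\fa_1,\fa_2)=\sum_{(\eta_1,\eta_2)}\eta_1(\fa_1)\eta_2(\fa_2).
\end{equation}

For a nonzero form $a$ of even degree and a place $v$, let $\psi_a(v)\in\{0,\pm1\}$ be the quadratic residue symbol of $a$ at $v$. Extend it multiplicatively to effective divisors. Then $\psi_{\nu a}(\fb)=(-1)^{\deg\fb}\psi_a(\fb)$. If $a$ and $b$ have even degrees and divisors $\fa$ and $\fb$, then quadratic reciprocity reads $\psi_a(\fb)=\psi_b(\fa)$. The conductors that occur are the reduced divisors $\fb$ of even degree, and each belongs to the two characters $\psi_b$ and $\psi_{\nu b}$.

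It follows that $B(\fa_1,\fa_2)=0$ unless both $\fa_i$ have even degree. In that case,
\begin{equation}\label{eq:B}
B(\fa_1,\fa_2)=\sum_{a_1,a_2}[u^{2N}]\prod_v\Big(1+\big(\psi_{a_1}(v)+\psi_{a_2}(v)\big)u^{\deg v}\Big),
\end{equation}
where $a_i$ runs over the two square classes of forms with divisor $\fa_i$.

Suppose that neither $\fa_i$ is twice a divisor. Then $L(u,\psi_{a_i})$ is a polynomial of degree at most $\deg\fa_i$, with inverse roots of absolute value at most $Q^{1/2}$. The product in \eqref{eq:B} is $L(u,\psi_{a_1})L(u,\psi_{a_2})\prod_v(1+O(|u|^{2\deg v}))$. Cauchy's estimate on $|u|=Q^{-1/2}/2$ gives $|B|\leq C^{M+N}Q^N$. These terms contribute $O(C^{M+N}Q)$ to \eqref{eq:E}.

The remaining terms have $\fr=\fn_1$ or $\fr=\fn_2$, and these two cases are disjoint. They contribute
\[
Q^{-g}\sum_{\fr\leq\fn,\ \deg\fr\leq N}\mu(\fr)Q^{-\deg\fr}B(2\fr,\fn).
\]
Removing the condition $\deg\fr\leq N$ costs $O(C^{M+N}Q)$. A term of \eqref{eq:B} is unchanged when both $a_i$ are multiplied by $\nu$, so we may take $a_1$ to be a square and double the result. Summing over $\fr$, we obtain
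\[
\phi_2(n):=2Q^{-g}\sum_{a\in\{n,\nu n\}}[u^{2N}]\prod_{\psi_a(v)=1}\big(1+2u^{\deg v}\big)\prod_{v\mid n}\big(1+u^{\deg v}-Q^{-\deg v}\big).
\]

It remains to show that $\phi_2\in\cR$ and to bound its norm. The last product is a polynomial of degree at most $2M$ in each of $u$ and $Q^{-1}$. Its coefficients are bounded by $3^{2M}$, and they are class functions of the Frobenius permutation of the roots of $n$. So they lie in $\cR_0$.

For the first product, consider the curve $\BP^1\setminus\{n=0\}$ and its double cover $w^2=n$. By the trace formula and Newton's identities, their numbers of points over $\BF_{Q^e}$ are elements of $\cR$ of norm at most $4M$, for each $e$. By M\"obius inversion, the same holds for their numbers $b_d$ and $b_d'$ of closed points of degree $d$. Let $c_d(n)$ count the places of degree $d$ with $\psi_n(v)=1$. Then
\[
b_d'=2c_d+(b_{d/2}-c_{d/2}),
\]
where the bracket is omitted for odd $d$. By induction, $c_d\in\cR$ and $\|c_d\|\leq8M$. Also $c_d(\nu n)$ equals $c_d(n)$ for even $d$ and $b_d(n)-c_d(n)$ for odd $d$. So, for both choices of $a$, the coefficient of $u^i$ in $\exp\big(\sum_dc_d(a)\log(1+2u^d)\big)$ lies in $\cR$ and has norm at most
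\[
4^i\prod_{d\geq1}(1-2\cdot4^{-d})^{-12M}\leq4^iC^M .\qedhere
\]
\end{proof}

\subsection{The remaining characters}
\begin{lemma}\label{lem:ms}
For fixed $M$ and $g$, the function $n\mapsto\cC(\fn)$ satisfies
\[
\|\cC\|_{2,Q}\ll_{M,g}Q^{g/2+1}+Q^{2g+2-M/2}.
\]
\end{lemma}

\begin{proof}
Implied constants in this proof depend on $M$ and $g$. There are $O(Q^{3g+2})$ pairs $(K,\chi)$ with $\chi^2\neq1$, and each has weight $O(Q^{-g})$. The coefficients $\lambda_\chi$ are real. For two such pairs, consider
\begin{equation}\label{eq:RS}
\sum_{\fn\text{ reduced},\ \deg\fn=2M}\lambda_\chi(\fn)\lambda_{\chi'}(\fn)=[u^{2M}]\prod_v\big(1+\lambda_\chi(v)\lambda_{\chi'}(v)u^{\deg v}\big).
\end{equation}
This sum is always $O(Q^{2M})$.

Suppose that $\rho_\chi$ and $\rho_{\chi'}$ have no common constituent over $\overline\BF_q(t)$. They are self-dual and tame. So, by Weil's theorem, $L(u,\rho_\chi\otimes\rho_{\chi'})$ is a polynomial of degree $O(1)$ with inverse roots of absolute value $Q^{1/2}$. On $|u|\leq Q^{-1/2}/2$, the product in \eqref{eq:RS} is this polynomial times a bounded holomorphic function. Hence \eqref{eq:RS} is $O(Q^M)$.

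Suppose that they have a common constituent. Both are irreducible of dimension $2$, so they are isomorphic over $\overline\BF_q(t)$ by Clifford's theorem. Then $K'$ has the same discriminant as $K$, and $\chi'$ agrees with $\chi$ or $\chi^{-1}$ on the geometric fundamental group of the common curve. This leaves $O(1)$ choices of $(K',\chi')$ for each $(K,\chi)$.

There are $\asymp Q^{2M}$ reduced divisors of degree $2M$, so
\[
\|\cC\|_{2,Q}^2\ll Q^{-2g}\big(Q^{3g+2}+Q^{6g+4-M}\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:trace}]
Let $\chi_0$ be the character $(-1)^{\deg}$ of $G_K$. If $m$ is odd, then the terms $\chi$ and $\chi\chi_0$ cancel, and $\cC(\fn)=0$. So let $m=2M$, and note that $s=3m/p$. Lemma \ref{lem:orth} and the upper bounds in Propositions \ref{prop:count} and \ref{prop:genus} give
\[
|\cC(\fn)|\leq C^{m+g}q^{g+2+s}.
\]
This settles the case $m\leq4g$.

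Now let $m>4g$, so that $M\geq N$ and $\gamma=\max(g/2,2g-M/2)$. Put $b=\gamma+s+2$ and $\phi=2\phi_1-\phi_2\in\cR$. Then $\|\phi\|\leq C^M$, and the same three results give
\begin{equation}\label{eq:final}
\cC(\fn)=\phi(n)+O(C^MQ^b)
\end{equation}
for every $Q$ and every $n\in U(\BF_Q)$. By Lemma \ref{lem:ms}, we have $\|\phi\|_{2,Q}\ll_{M,g}Q^b$. So Lemma \ref{lem:rigid} gives $|\phi(n)|\leq C^MQ^b$ everywhere. Now take $Q=q$ in \eqref{eq:final}.
\end{proof}

\section{Small generators and random walks}\label{sec:gen}
We return to the constant field $\BF_q$. We may assume that $C_1\geq6$. Put
\[
\kappa=\log_qC_1+3/p,\qquad C_0=\max(50\log C_1,150),
\]
so that $\delta_q\geq50\kappa$. Let $A$, $\epsilon$, $d$ and $j_0$ be as in Theorem \ref{thm:mix}, and put
\[
\theta=1-1/A\in(0,1/2],\qquad j_1=\lceil(1+\epsilon)j_0\rceil .
\]
The hypothesis of that theorem gives $\kappa\leq\epsilon\theta/25$. We let $g\to\infty$, and implied constants may depend on the fixed data. Note that
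\begin{equation}\label{eq:sizes}
|S_d|=g^{A+o(1)},\qquad\frac{g}{|S_d|}=q^{-(\theta+o(1))d},\qquad j_1d=\Big(\frac{1+\epsilon}\theta+o(1)\Big)g .
\end{equation}
For a character $\chi$ of $G_K$, define
\[
\tau(\chi)=\frac1{|S_d|}\sum_{v\in S_d}\lambda_\chi(v)=\frac1{|S_d|}\sum_{\mathfrak p\in S_d(K)}\chi(\mathfrak p).
\]
The eigenvalues of the random walk on $G_K$ are the numbers $\tau(\chi)/\tau(1)$.

\subsection{A high moment}
\begin{proposition}\label{prop:moment}
We have
\[
\frac1{|\cH_g|}\sum_{K\in\cH_g}\sum_{\chi^2\neq1}\tau(\chi)^{2j_1}\ll q^{-\epsilon g/4}.
\]
\end{proposition}

\begin{proof}
Write $j=j_1$. Theorem \ref{thm:trace} applies only to reduced divisors, so we first pass to a multilinear majorant. Since $\lambda_\chi(v)\in[-2,2]$, there are independent random signs $z_v$ with means $\lambda_\chi(v)/2$. Jensen's inequality gives
\[
\Big(\frac{\tau(\chi)}2\Big)^{2j}\leq\mathbb E\Big(\frac1{|S_d|}\sum_{v\in S_d}z_v\Big)^{2j}=\mathbb E_\fn\,2^{-\omega(\fn)}\lambda_\chi(\fn).
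\]
Here $\fn$ is the sum of the places that occur an odd number of times among $2j$ independent uniform samples from $S_d$, and $\omega(\fn)$ is the number of these places.

If $\omega(\fn)=2j-2i$, then at least $i$ samples repeat an earlier one. By \eqref{eq:sizes}, this has probability at most
\[
\binom{2j}{i}\Big(\frac{2j}{|S_d|}\Big)^i\leq q^{-\theta id+o(g)}.
\]
Since $h_K\leq q^{(1+\kappa)g}$ by \eqref{eq:h}, we obtain
\begin{equation}\label{eq:amp}
\sum_{K}\sum_{\chi^2\neq1}\tau(\chi)^{2j}\leq q^{(1+\kappa+o(1))g}\max_{0\leq i\leq j}\ \max_{\fn}\ q^{-\theta id}|\cC(\fn)|,
\end{equation}
where $\fn$ is reduced of degree $m=2(j-i)d$.

For $i=j$, we use $|\cC(0)|\leq2|\cH_g|$. This term gives at most $q^{(2-\epsilon+\kappa+o(1))g}$ in \eqref{eq:amp}.

For $i<j$, we use Theorem \ref{thm:trace}. We claim that
\[
\gamma-\theta id\leq(1-\epsilon/2+o(1))g .
\]
If $\theta id\geq\epsilon g/2$, this follows from $\gamma\leq g$. Otherwise $m\geq(2+\epsilon+o(1))g/\theta\geq(4+2\epsilon+o(1))g$, and then $\gamma\leq(1-\epsilon/2+o(1))g$.

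Finally, $m\leq(4/\theta+o(1))g$ and $2\leq1/\theta$. So the losses satisfy
\[
q^{\kappa g}\,C_1^{\,m+g}q^{3m/p}\leq q^{\kappa(m+2g)}\leq q^{(5\kappa/\theta+o(1))g}\leq q^{(\epsilon/5+o(1))g}.
\]
Hence \eqref{eq:amp} is at most $q^{(2-3\epsilon/10+o(1))g}$.
\end{proof}

\subsection{Quadratic characters}
Call a ramified quadratic character $\eta$ of $F$ \emph{biased} if $|\sum_{v\in S_d}\eta(v)|>|S_d|/8$.

\begin{lemma}\label{lem:bias}
The proportion of $K\in\cH_g$ whose discriminant contains the conductor of a biased character is $O(e^{-\sqrt g})$.
\end{lemma}

\begin{proof}
Let $\eta$ be biased, with conductor of degree $r\leq2g+2$. By Weil's theorem, its average over $S_d$ is $O(rq^{-d/2})$. So $r\gg g^{A/2}$.

Put $l=\lfloor r/2d\rfloor$. For uniform $a\in V_r(\BF_q)$, any $2l$ of the symbols $\psi_a(v)$ with $v\in S_d$ are independent and symmetric, by the Chinese remainder theorem. Therefore
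\[
\mathbb E_a\Big(\frac1{|S_d|}\sum_{v\in S_d}\psi_a(v)\Big)^{2l}\leq\Big(\frac{2l}{|S_d|}\Big)^l .
\]
By Markov's inequality and \eqref{eq:sizes}, for large $g$ the number of biased characters with conductor of degree $r$ is at most
\[
q^{r+1}\big(128\,l/|S_d|\big)^l\leq q^{r+1-\theta r/3}.
\]
Each conductor is contained in the discriminants of $O(q^{2g-r})$ fields. Summing over $r\gg g^{A/2}$ proves the lemma, since $A>1$.
\end{proof}

\subsection{Mixing and generation}
\begin{proof}[Proof of Theorem \ref{thm:mix}]
Discard the fields in Lemma \ref{lem:bias}. Also discard those with $\sum_{\chi^2\neq1}\tau(\chi)^{2j_1}>q^{-\epsilon g/8}$. By Proposition \ref{prop:moment}, the total proportion discarded is $O(e^{-\sqrt g})$. Let $K$ be one of the remaining fields.

The character $\eta_K$ is not biased, so $\tau(1)\geq7/8$. A genus character other than $1$ and $\chi_0$ corresponds to a pair of ramified characters, and neither of them is biased. So it satisfies $|\tau(\chi)|\leq1/4$. If $\omega$ places ramify in $K$, then there are at most $2^\omega$ genus characters. Moreover, $\omega\leq(2+o(1))g/\log_qg\leq(2+o(1))j_1$. Since $|\tau(\chi)|\leq\tau(1)$, for every $j\geq j_1$ we have
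\begin{equation}\label{eq:l2}
\sum_{\chi\neq1,\chi_0}\Big(\frac{\tau(\chi)}{\tau(1)}\Big)^{2j}\leq\Big(\frac87\Big)^{2j_1}q^{-\epsilon g/8}+2^{(2+o(1))j_1}\Big(\frac27\Big)^{2j_1}=o(1).
\end{equation}
The set $\Pic^{jd}(K)$ maps bijectively onto a coset of $\Pic^0(K)$ in $G_K$, and only $1$ and $\chi_0$ are trivial on $\Pic^0(K)$. By the Cauchy-Schwarz inequality and Parseval's identity, $4\Delta_{K,d}(j)^2$ is at most the left side of \eqref{eq:l2}. This proves the second case.

If $j\leq(1-\epsilon)j_0$, then the walk is supported on at most
\[
\binom{2|S_d|+j-1}{j}\leq q^{(1-\epsilon+o(1))g}
\]
classes. On the other hand, $h_K\geq q^{(1-\kappa)g}$ by \eqref{eq:h}, and $\kappa\leq\epsilon/50$. This proves the first case.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We first recall the proof of \eqref{eq:weil}. Suppose that $q^{r/2}\geq4g$. Then the curve of $K$ has more than $(2g-2)q^{r/2}$ points over $\BF_{q^r}$. By Weil's theorem, a character of $\Pic(K)$ that is trivial on all places of degree at most $r$ must therefore be trivial on $\Pic^0(K)$. The curve also has a point over $\BF_{q^{r+1}}$, so the degrees of the places of degree at most $r+1$ generate $\BZ$. Thus $T(K)\leq q^{r+1}$, which gives \eqref{eq:weil}.

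If $\delta_q>1$, then the theorem follows from \eqref{eq:weil}. Otherwise, take $A=1+\delta_q$ and $\epsilon=1$. Let $d$ be the largest odd integer with $q^d\leq g^A$. Let $g$ be large, and let $K$ be a field that was not discarded in the previous proof.

A character $\chi$ of $G_K$ that is trivial on $S_d(K)$ has $\tau(\chi)=\tau(1)$. By \eqref{eq:l2}, it is $1$ or $\chi_0$. It is not $\chi_0$, because $S_d(K)$ is nonempty and $d$ is odd. So $S_d(K)$ generates $G_K$. Together with the places above $\infty$, which have norm at most $q^2$, it generates $\Pic(K)$. Hence $T(K)\leq g^{1+\delta_q}$.

By \eqref{eq:weil}, the discarded fields contribute $O(g^2e^{-\sqrt g})$ to the average of $T(K)$.
\end{proof}

\begin{remark}
The argument stops at the exponent $1$. For $A<1$, the places of norm at most $g^A$ support only $q^{o(g)}$ effective divisors of degree $O(g)$, which is far fewer than $h_K$. The true average of $T(K)$ may well be smaller than any power of $g$.
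\end{remark}

\end{document}
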